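# Sublinear convergence of the semi-smooth Levenberg–Marquardt method for second-order cone complementarity problems with a local error bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that a Lipschitzian local error bound does not guarantee even linear convergence of the semi-smooth Levenberg–Marquardt method of Pan and Chen for the second-order cone complementarity problem. This disproves their superlinear convergence theorem under that assumption. The method regularizes with a power $\varrho\in[1,2]$ of the residual. For every choice of its parameters and every $\varepsilon>0$, we construct a strictly feasible linear second-order cone feasibility problem and an open set of starting points from which the iterates converge to a solution with residual at least $ck^{-2/\varrho-\varepsilon}$. For $\varrho=2$ and $m+1\ge3$ cones, the distance to the limit can be at least $ck^{-1/(2^m-3)}$. These bounds hold for both the original backtracking rule and the Goldstein rule. For linear feasibility problems with an error bound along the iterates, we prove that the residual is $O(k^{-1/\varrho})$ under the first rule and $O(k^{-2/\varrho})$ under the second. Thus $2/\varrho$ is the exact worst-case exponent on this class for the Goldstein rule.

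**Keywords:** second-order cone complementarity problem; Levenberg–Marquardt method; local error bound; line search; lower bound

## 1. Introduction

Let $\mathcal K=\mathcal K^{n_1}\times\cdots\times\mathcal K^{n_J}\subset\mathbb R^n$ be a product of second-order cones $\mathcal K^l=\{(x_1,x_2)\in\mathbb R\times\mathbb R^{l-1}\mid x_1\ge\|x_2\|\}$. Given smooth mappings $F,G:\mathbb R^n\to\mathbb R^n$, the second-order cone complementarity problem (SOCCP) asks for a point $\zeta$ with
$$F(\zeta)\in\mathcal K,\qquad G(\zeta)\in\mathcal K,\qquad\langle F(\zeta),G(\zeta)\rangle=0.\tag{1}$$
When $F$ is affine and $G\equiv0$, this is the *linear feasibility problem*
$$F(\zeta)\in\mathcal K.\tag{2}$$
We call (2) strictly feasible if $F(\hat\zeta)\in\operatorname{int}\mathcal K$ for some $\hat\zeta$.

Extending an approach of Kanzow and Petra [11], Pan and Chen [12] write (1) as an over-determined system $\Phi(\zeta)=0$. Its components are
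$$\rho_1\phi_{\rm FB}(F_j(\zeta),G_j(\zeta))\quad\text{and}\quad\rho_2\max\{0,\langle F_j(\zeta),G_j(\zeta)\rangle\},\qquad j=1,\dots,J,$$
where $\phi_{\rm FB}(x,y)=(x^2+y^2)^{1/2}-x-y$ is the Fischer–Burmeister function of the cone. They minimize $\Psi=\frac12\|\Phi\|^2$ by a Levenberg–Marquardt (LM) method with backtracking and with the parameter
$$\nu_k=\min\{p_1,\ p_2\|\Phi(\zeta^k)\|^\varrho\},\qquad 1\le\varrho\le2.\tag{3}$$
Let $S$ be the solution set. Suppose that $F'$ and $G'$ are locally Lipschitz, and that the iterates accumulate at a solution near which the error bound
$$\kappa\operatorname{dist}(\zeta,S)\le\|\Phi(\zeta)\|\tag{4}$$
holds for some $\kappa>0$. Then [12, Theorem 5.6] asserts superlinear convergence, and quadratic convergence if $\varrho=2$.

For smooth equations, results of this kind are due to Yamashita and Fukushima [17] and Fan and Yuan [4]. Later work on non-smooth equations supplements (4) with uniform approximation conditions [3], error bounds for the smooth pieces [5], or conditions that ensure local smoothness [9]. Linear rates are known for an LM method under a regularity condition on the generalized Jacobian [16], and for an adaptively regularized Newton method under the Polyak–Łojasiewicz inequality [1]. The closest negative results concern the attraction of Newton-type iterates to critical solutions [6,10], where the error bound fails and the typical rate is linear. We know of no earlier example in which the method of [12] converges sublinearly under (4).

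We construct such examples among the strictly feasible problems (2), for which $\Psi$ is convex and (4) holds on every bounded set. Given the parameters of the method and $\varepsilon>0$, we find a problem and an open set of starting points from which the iterates converge to a solution $\zeta^*$ with
$$\operatorname{dist}(\zeta^k,S)\ge ck^{-2/\varrho-\varepsilon},\qquad\|\zeta^k-\zeta^*\|\ge ck^{-(2-\varrho)/\varrho-\varepsilon}\qquad(k\ge1).\tag{5}$$
The same is true for the line search of Goldstein [8]. For that line search we show that the exponents in (5) are optimal among the problems (2) satisfying (4).

The construction rests on one observation. If two constraints $g+\delta y\le0$ and $g-\delta y\le0$ are both violated, their squared residuals add up to $2(g^2+\delta^2y^2)$. The method then tries to solve the equation $y=0$, which is not part of the problem and can make the system singular. We arrange that the curvature of the cone keeps both constraints violated at every iteration. We also use towers of geometric means, which are familiar from conic modelling [2] and from examples on error bounds [15]. The stalling of a line search by an almost singular Jacobian goes back to Powell [13].

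Throughout, $c$ and $C$ are positive constants that may change from line to line, and $A\asymp B$ means $cB\le A\le CB$. We write $e=(1,0,\dots,0)$, and $\partial_B$ denotes the B-subdifferential.

## 2. Preliminaries

For $x=(x_1,x_2)\in\mathbb R\times\mathbb R^{l-1}$, the spectral values and vectors are
$$\lambda_i(x)=x_1+(-1)^i\|x_2\|,\qquad u^{(i)}=\tfrac12\big(1,(-1)^ix_2/\|x_2\|\big),\qquad i=1,2.$$
Any unit vector may replace $x_2/\|x_2\|$ if $x_2=0$, and the second component is absent if $l=1$. The projection of $-x$ onto the cone is $x_-=\sum_i\max\{0,-\lambda_i(x)\}u^{(i)}$, and $\phi_{\rm FB}(x,0)=2x_-$; see [7]. Hence, for problem (2), after omitting the components that vanish identically,
$$\Phi(\zeta)=2\rho_1F(\zeta)_-,\qquad\Psi(\zeta)=\rho_1^2\sum_{j=1}^J\sum_{i=1}^2\max\{0,-\lambda_i(F_j(\zeta))\}^2.\tag{6}$$

The following facts are standard. The argument for (b) is that of Robinson [14].

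**Lemma 2.1** *For problem (2), the following hold.*

(a) *$\Phi$ is Lipschitz, $\Psi$ is convex with Lipschitz gradient, and $\nabla\Psi(\zeta)=H^{\rm T}\Phi(\zeta)$ for all $H\in\partial_B\Phi(\zeta)$.*

(b) *If (2) is strictly feasible, then (4) holds on each bounded set, with $\kappa$ depending on the set.*

*Proof* We have $\Psi=2\rho_1^2\operatorname{dist}(F(\cdot),\mathcal K)^2$, and projections are non-expansive. The gradient formula holds where $\Phi$ is differentiable and passes to limits. This gives (a).

For (b), choose $\hat\zeta$ and $s>0$ such that $\lambda_1(F_j(\hat\zeta))\ge s$ for all $j$. By (6), $\lambda_1(F_j(\zeta))\ge-t$ with $t=\|\Phi(\zeta)\|/\rho_1$. Since $\lambda_1$ is concave, $\zeta+\frac{t}{s+t}(\hat\zeta-\zeta)\in S$. ■

We now state the method. With rule (A) it is [12, Algorithm 5.1] with zero tolerance.

**Algorithm 2.2**

(S.0) Choose $\zeta^0$, $\rho_1,\rho_2,\eta,\beta\in(0,1)$, $\sigma\in(0,1/2)$, $p_1,p_2>0$ and $\varrho\in[1,2]$. Set $k=0$.

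(S.1) Stop if $\nabla\Psi(\zeta^k)=0$. Otherwise take $H_k\in\partial_B\Phi(\zeta^k)$ and $\nu_k$ from (3). Let $d^k$ minimize $\|\Phi(\zeta^k)+H_kd\|^2+\nu_k\|d\|^2$, and put $\Delta_k=-\nabla\Psi(\zeta^k)^{\rm T}d^k$.

(S.2) Consider the conditions
$$\Psi(\zeta^k)-\Psi(\zeta^k+td^k)\ge\sigma t\Delta_k,\tag{7}$$
$$\Psi(\zeta^k)-\Psi(\zeta^k+td^k)\le(1-\sigma)t\Delta_k.\tag{8}$$
Set $t_k=1$ if $\|\Phi(\zeta^k+d^k)\|\le\eta\|\Phi(\zeta^k)\|$ or if $t=1$ satisfies (7). Otherwise use one of the following rules.

- (A) $t_k$ is the largest of $\beta,\beta^2,\dots$ satisfying (7).
- (G) $t_k$ is any number in $(0,1)$ satisfying (7) and (8).

(S.3) Set $\zeta^{k+1}=\zeta^k+t_kd^k$, increase $k$, and return to (S.1).

A step satisfying the Goldstein rule (G) exists by the intermediate value theorem.

## 3. A family of feasibility problems

Our problems are indexed by finite sequences of averages. These will be the orders of magnitude of the variables along the iteration.

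**Definition 3.1** *A chain of length $m$ consists of numbers $\gamma_{-1}=0$, $\gamma_0=1$, $\gamma_1,\dots,\gamma_m$ and, for $1\le j\le m$, indices $a(j),b(j)<j$, one of which is $j-1$, such that*
$$\gamma_{a(j)}<\gamma_{b(j)},\qquad\gamma_j=\tfrac12(\gamma_{a(j)}+\gamma_{b(j)}).$$
*Let $\gamma_\tau$ be a smallest number among $\gamma_0,\dots,\gamma_m$, and put*
$$h_j=\gamma_j-\gamma_{a(j)},\qquad\gamma=\gamma_\tau,\qquad\gamma'=\gamma_{b(m)},\qquad r=2(1-\gamma)/\varrho.$$
*The chain is admissible for $\varrho$ if*

(a) $\gamma'<r\le1$;

(b) *$a(j)\le\tau$ and $\gamma_{b(j)}\ge\gamma'$ for all $j$;*

(c) *$h_j>1-r$ for all $j\ne\tau$.*

In every chain, $0<\gamma_j<1$ for $j\ge1$. Moreover $b(j)\ge0$, $\tau\ge1$, $a(\tau)=-1$ and $h_\tau=\gamma$.

For example, the *halving chain* has $a(j)=-1$, $b(j)=j-1$ and $\gamma_j=2^{-j}$. It is admissible for $\varrho=2$ whenever $m\ge2$, with
$$\gamma=2^{-m},\qquad\gamma'=2^{1-m},\qquad r=1-2^{-m}.\tag{9}$$
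The chain $(\gamma_1,\gamma_2,\gamma_3)=(1/2,3/4,5/8)$ is admissible for $\varrho=1$, with $(\gamma,\gamma',r)=(1/2,3/4,1)$.

**Lemma 3.2** *For each $\varrho\in[1,2]$ there are admissible chains with $(\gamma,\gamma',r)$ arbitrarily close to $(1-\varrho/2,\,1-\varrho/2,\,1)$.*

*Proof* For $\varrho=2$, use (9). Otherwise write $\gamma^*:=1-\varrho/2=2^{-i-1}(1+u)$ with an integer $i\ge0$ and $u\in[0,1)$. Let $u'=2^{-N}\lceil2^Nu\rceil$, where $N$ is so large that $u'<1$.

Begin with $i$ halving steps. If $u'>0$, then $i\ge1$, and we read the binary digits of $u'$ backwards, starting with the last non-zero one. For a digit 1 we average the current number with $\gamma_{i-1}$, and for a digit 0 with $\gamma_i$. The resulting numbers lie in $(2^{-i},2^{1-i})$ and are multiples of $2^{-i-N}$. Whether or not $u'>0$, the current number is now $2^{-i}(1+u')$. One more halving gives
$$\gamma=\gamma_\tau=2^{-i-1}(1+u')<2^{-i}.$$
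Next average $\gamma_\tau$ with $\gamma_0$, and then repeatedly average the current number with $\gamma_\tau$. This produces $\gamma_{\tau+l}=\gamma+2^{-l}(1-\gamma)$ for $l=1,\dots,L$. Put $m=\tau+L$. Then
$$\gamma'=\gamma+2^{1-L}(1-\gamma),\qquad 0\le1-r=2^{-i}(u'-u)/\varrho<2^{-i-N}.$$

For $j<\tau$ we have $h_j\ge2^{-i-N}$, and for $j>\tau$ we have $h_j\ge2^{-L-1}$. Also $a(j)\le\tau$ for all $j$, while $\gamma_{b(j)}\ge2^{-i}$ for $j\le\tau$ and $\gamma_{b(j)}\ge\gamma'$ for $j>\tau$. Fix any $L$ with $\gamma^*+2^{1-L}<2^{-i}$. The chain is then admissible for all large $N$, and taking $L$ large proves the claim. ■

Define
$$X(p,q,z)=\big(\tfrac{p+q}2,\ \tfrac{p-q}2,\ z\big)\in\mathbb R^3.$$
This vector lies in $\mathcal K^3$ exactly when $p,q\ge0$ and $z^2\le pq$.

Given a chain, let $n=3(m+1)$ and $\mathcal K=(\mathcal K^3)^{m+1}$. Denote the first $m+1$ coordinates of $\zeta$ by $v=(v_0,\dots,v_m)$, and put $v_{-1}=1$ and $y=v_0$. For $\delta>0$, let $X_j=X(v_{a(j)},v_{b(j)},v_j)$ and
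$$F(\zeta)=\delta^{-2}\big(\sqrt2X_1,\dots,\sqrt2X_{m-1},\ X_m+\delta ye,\ X_m-\delta ye\big),\qquad G\equiv0.\tag{10}$$
The other coordinates of $\zeta$ do not occur in (10), and the algorithm never changes them. We suppress them from now on.

The point $v=0$ is a solution. The choice $v_0=1$, $v_j=\frac12(v_{a(j)}v_{b(j)})^{1/2}$ places every $X_j$ in $\operatorname{int}\mathcal K^3$. Hence (10) is strictly feasible for small $\delta$, and (4) holds on every bounded set.

## 4. Properties of the search direction

In Sections 4 and 5 we fix the parameters in (S.0) and an admissible chain. Until Theorem 5.3, the constants in $c$, $C$, $O(\cdot)$ and $\asymp$ depend only on these data, and not on $\delta$. We first choose $\delta$ small, and then $\bar y\in(0,1)$ small in terms of $\delta$. The symbol $o(\cdot)$ refers to $\bar y\to0$ with $\delta$ fixed, uniformly on the set under consideration. In particular, a term $o(1)$ can be absorbed into $O(\delta)$.

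For $X(p,q,z)$ with $p>q$, define
$$s=\sqrt{(p-q)^2+4z^2},\qquad g=-\lambda_1=\tfrac12(s-p-q),\qquad\omega=\arctan\frac{2z}{p-q}.$$
Direct calculation gives $(p+g)(q+g)=z^2$ and, in the variables $(p,q,z)$,
$$\nabla g=\frac{(-q-g,\ -p-g,\ 2z)}{s},\qquad\nabla\omega=\frac{(-2z,\ 2z,\ 2(p-q))}{s^2}.\tag{11}$$
Write $g_j(v)=-\lambda_1(X_j)$, and let $s_j,\omega_j$ be the other two quantities for $X_j$. Put
$$R=\Big(\sum_{j=1}^mg_j^2+\delta^2y^2\Big)^{1/2},\quad\Lambda=\frac{2\rho_1}{\delta^2},\quad\hat\nu=p_2\Lambda^{\varrho-2}R^\varrho,\quad T=\hat\nu y^{2\gamma},\quad\Gamma=\frac{T}{\delta^2y^2}.$$
The number $\Gamma$ compares the regularization with the spurious equation $\delta y=0$. For fixed $\delta$, it is a constant multiple of $(R/y^r)^\varrho$. We can also write
$$\Gamma=\epsilon_0\Big(\frac{R}{\delta y}\Big)^\varrho,\qquad\epsilon_0=p_2\Big(\frac{\delta}{2\rho_1}\Big)^{2-\varrho}y^{\varrho(1-r)}.\tag{12}$$
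For $0<y<\bar y$, the factor $\epsilon_0$ can be made as small as we wish. We use $\delta$ for this if $\varrho<2$. If $\varrho=2$, then $r<1$ and we use $\bar y$.

Let $\chi=(r-\gamma')/2$ and $\bar\Gamma=12/(\sigma\gamma^2)$, and assume $\bar y^\chi<\delta/2$. Let $\Omega_0$ be the open set of vectors $v$ with positive coordinates such that
$$y<\bar y,\qquad 0<g_j<(\delta-y^\chi)v_{b(j)}\ \ (1\le j\le m),\qquad g_m>\delta y,\qquad\Gamma<\bar\Gamma.\tag{13}$$

**Lemma 4.1** *Let $v\in\Omega_0$ and $\vartheta_j=2v_j/v_{a(j)}$. Then the following hold.*

(a) *$y^{\gamma_j}\le v_j\le Cy^{\gamma_j}$, $v_{b(j)}=o(v_{a(j)})$ and $\vartheta_j\asymp y^{h_j}$.*

(b) *$R/y^{\gamma'}=o(y^\chi)$, $R^2\vartheta_\tau^2\le CT$, and $R^2\vartheta_j^2=o(T)$ for $j\neq\tau$.*

(c) *$\Phi$ is smooth near $v$, $\|\Phi(v)\|=\Lambda R$, and the direction in (S.1) minimizes*
$$Q(d)=\sum_{j=1}^m\ell_j^2+\delta^2(y+d_0)^2+\frac12\sum_{j=1}^m\tilde g_j^2w_j^2+\hat\nu\|d\|^2.$$
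*Here $\ell_j=g_j+\nabla g_j^{\rm T}d$, $w_j=\nabla\omega_j^{\rm T}d$, $\tilde g_j=g_j$ for $j<m$, and $\tilde g_m^2=g_m^2+\delta^2y^2$.*

*Proof* (a) Use induction on $j$. The bounds for smaller indices give $v_{b(j)}=o(v_{a(j)})$. The identity $v_j^2=(v_{a(j)}+g_j)(v_{b(j)}+g_j)$ and (13) then give
$$v_{a(j)}v_{b(j)}\le v_j^2\le(1+\delta)^2v_{a(j)}v_{b(j)}.$$

(b) Since $\Gamma<\bar\Gamma$, we have $R\le C_\delta y^r$, where $C_\delta$ may depend on $\delta$. This gives the first assertion. Next, $R^2=\hat\nu/p_2$ if $\varrho=2$, and $R^2=o(\hat\nu)$ if $\varrho<2$. As $h_\tau=\gamma$, the second assertion follows. Finally,
$$R^2\vartheta_j^2/T\le C_\delta R^{2-\varrho}y^{2h_j-2\gamma}\le C_\delta y^{2(r+h_j-1)},$$
and Definition 3.1(c) gives the third.

(c) Every block of $F(v)$ has one negative and one positive spectral value. The corresponding block of $\Phi$ is therefore $\rho_1\delta^{-2}(1,-\cos\omega_j,-\sin\omega_j)$ times a scalar. This scalar is $\sqrt2g_j$ for $j<m$, and $g_m\mp\delta y$ in the last two blocks. The vector $(1,-\cos\omega,-\sin\omega)$ has squared norm 2 and is orthogonal to its derivative in $\omega$, which is a unit vector. Hence $\|\Phi\|=\Lambda R=o(1)$, the parameter (3) equals $\Lambda^2\hat\nu$, and the objective in (S.1) equals $\Lambda^2Q$. ■

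The next result shows that the direction asks for a relative change of order one in every coordinate, although the residual is small. It also shows that the linearized violations $\ell_j$ stay positive.

**Proposition 4.2** *Let $v\in\Omega_0$, and write the direction in (S.1) as $d_i=-\alpha_iv_i$, with $\alpha_{-1}=0$. Then the following hold.*

(a) *$c\le\alpha_0<1$, $1-\alpha_0\asymp\Gamma$ and $\alpha_i=\gamma_i\alpha_0+O(\delta)$. In particular, $c\le\alpha_i\le\alpha_0$ for $i\ge0$. If $\Gamma\ge\bar\Gamma/2$, then $\alpha_0\le\sigma/3$.*

(b) *$0<\ell_j\le C\delta^2(1-\alpha_0)y$ for all $j$.*

(c) *For $0<t\le1$,*
$$g_j(v+td)=(1-t)g_j+t\ell_j+E_j(t),\qquad E_j(t)\asymp t^2v_{b(j)},$$
*and every block of $F(v+td)$ has a positive larger spectral value.*

*Proof* When $j$ is fixed, abbreviate $a=a(j)$ and $b=b(j)$. By (11), (13) and Lemma 4.1(a),
$$\begin{aligned}(v_a\partial_ag_j,\ v_b\partial_bg_j,\ v_j\partial_jg_j)&=v_b\big[(-1,-1,2)+O(\delta)\big],\\(v_a\partial_a\omega_j,\ v_b\partial_b\omega_j,\ v_j\partial_j\omega_j)&=\vartheta_j\big[(-1,0,1)+O(\delta)\big].\end{aligned}\tag{14}$$
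Moreover $\partial_b\omega_j>0$ and $\partial_j\omega_j>0$. The first entries in (14) play no role when $a=-1$.

(a) Consider the trial direction with $d_0=0$ and all $\ell_j=0$. These equations can be solved successively for $d_1,\dots,d_m$, and (14) gives $d_i=O(v_i)$. Since $\tilde g_j\le R$, Lemma 4.1 yields
$$\min Q\le\delta^2y^2+CT\le C\delta^2y^2.$$
At the minimizer, therefore, $|\alpha_0|\le C$ and $|\ell_j|\le C\delta y\le C\delta v_b$. By (13) and (14),
$$|\alpha_a+\alpha_b-2\alpha_j|\le C\delta(1+|\alpha_a|+|\alpha_b|+|\alpha_j|).$$
Induction on $j$ gives
$$\alpha_j=\gamma_j\alpha_0+O(\delta),\qquad w_j=-\vartheta_j\big(h_j\alpha_0+O(\delta)\big).\tag{15}$$

Now define $u$ by $u_0=y$ and $\nabla g_j^{\rm T}u=0$ for all $j$. The same induction gives $u_j=v_j(\gamma_j+O(\delta))$ and $\nabla\omega_j^{\rm T}u=\vartheta_j(h_j+O(\delta))$. The equation $\nabla Q(d)^{\rm T}u=0$ thus reads
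$$1-\alpha_0=\Gamma_1\big(\alpha_0+O(\delta)\big),\qquad\Gamma_1=\frac1{\delta^2y^2}\Big(\frac12\sum_{j=1}^m\tilde g_j^2\vartheta_j^2h_j^2+\hat\nu\sum_{i=0}^m\gamma_i^2v_i^2\Big).\tag{16}$$
By Lemma 4.1, $\gamma^2\Gamma\le\Gamma_1\le C\Gamma$. Hence $\alpha_0=(1+\Gamma_1)^{-1}+O(\delta)\ge c$. Substituting this in (16) gives $1-\alpha_0\asymp\Gamma$, and in particular $\alpha_0<1$. If $\Gamma\ge\bar\Gamma/2$, then $\Gamma_1\ge6/\sigma$, so $\alpha_0\le\sigma/6+O(\delta)\le\sigma/3$.

(b) By (a) and (15), $-w_j\asymp\vartheta_j$. Put $\mu_j=\ell_jv_{b(j)}$. For $i\ge1$, multiply the equation $\partial Q/\partial d_i=0$ by $v_i/2$. By (14), the result is
$$(2+O(\delta))\mu_i=\sum_{j:\ i\in\{a(j),b(j)\}}(1+O(\delta))\mu_j+f_i,\tag{17}$$
where
$$f_i=\hat\nu\alpha_iv_i^2+\frac12\sum_{j=1}^m\tilde g_j^2|w_j|\,v_i\partial_i\omega_j.$$
Lemma 4.1 gives $|f_i|\le CT$. A summand of $f_i$ can be negative only if $a(j)=i$. In that case $i\le\tau$ by admissibility. Also $j\ne\tau$, because $a(\tau)=-1$, so the summand is $o(T)$. Consequently,
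$$f_i>0\quad(i>\tau),\qquad f_\tau\ge cT,\qquad f_i\ge-o(T)\quad(i<\tau).$$

The sum in (17) involves only indices $j>i$, and it includes $j=i+1$ when $i<m$. Backward induction now gives $\mu_i>0$ for $i>\tau$, then $\mu_\tau\ge cT$, and then $\mu_i\ge c\mu_{i+1}-o(T)\ge cT$ for $i<\tau$. It also gives $\mu_i\le CT$ for all $i$. Since $v_{b(j)}\ge y$, we obtain $0<\ell_j\le C\Gamma\delta^2y$. Now apply (a).

(c) The last two coordinates of $X_j$ form a vector of length $s_j/2$. Resolving its increment into radial and tangential parts gives
$$E_j(t)=\frac{s_j}2\Big(\sqrt{(1+t\varkappa_j)^2+t^2w_j^2}-(1+t\varkappa_j)\Big),\qquad\varkappa_j=\frac{\nabla s_j^{\rm T}d}{s_j}.$$
As $s_j=v_a+v_b+2g_j$, we have $\varkappa_j=-\alpha_a+o(1)$. Since $\gamma_a<1$, part (a) gives $0\le\alpha_a\le1-c$. Thus $1+t\varkappa_j\asymp1$, and $E_j(t)\asymp t^2v_a\vartheta_j^2\asymp t^2v_b$. Finally,
$$\lambda_2(X_j(v+td))\ge(1-t\alpha_a)v_a\ge cv_a>\delta y,$$
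which proves the last assertion. ■

## 5. Lower bounds on the rate of convergence

We now show that the iterates cannot leave a suitable part of $\Omega_0$. The first step is that the line search always goes far enough for the curvature term $E_m$ to matter.

**Lemma 5.1** *There is a constant $c_*\in(0,1/2)$, independent of $\delta$, with the following property. If $\zeta^k=v\in\Omega_0$, then under either rule*
$$\Delta_k\ge\Lambda^2R^2/3,\qquad t_k\ge cR/y^{\gamma'},\qquad E_m(t_k)\ge c_*t_kR.$$

*Proof* Let $\mathbf g=(g_1,\dots,g_m,\delta y)$, and let $\mathbf g'$ be its derivative along $d$. Proposition 4.2 gives $\|\mathbf g'\|\le CR$. Since $g_m>\delta y$,
$$\Lambda^{-2}\Delta_k=-\mathbf g^{\rm T}\mathbf g'=\sum_jg_j(g_j-\ell_j)+\alpha_0\delta^2y^2\ge\tfrac12R^2-C\delta R^2\ge\tfrac13R^2.$$

By Proposition 4.2(c) and Definition 3.1(b),
$$\mathbf g(v+td)=\mathbf g+t\mathbf g'+O(t^2y^{\gamma'})\qquad(0<t\le1).$$
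The larger spectral values are positive at $v+td$, so (6) gives $\Psi(v+td)\le\frac12\Lambda^2\|\mathbf g(v+td)\|^2$. Therefore
$$\Psi(v+td)-\Psi(v)+t\Delta_k\le C\Lambda^2\big(t^2R^2+t^2Ry^{\gamma'}+t^4y^{2\gamma'}\big).$$
Recall that $R/y^{\gamma'}=o(1)$. For a small constant $c_1$, the right-hand side is less than $\sigma t\Delta_k$ whenever $0<t\le c_1R/y^{\gamma'}$. Every such $t$ satisfies (7) and violates (8). Thus $t_k\ge\beta c_1R/y^{\gamma'}$ under both rules. The last assertion follows from $E_m(t)\ge ct^2y^{\gamma'}$. ■

Define $\Omega=\{v\in\Omega_0\mid g_m>c_*R\}$.

**Proposition 5.2** *The set $\Omega$ is open, and its closure contains $0$. If $\zeta^k=v\in\Omega$, then under either rule $\zeta^{k+1}\in\Omega$ and $t_k\asymp R/y^{\gamma'}$.*

*Proof* Openness is clear. Given a small $y>0$, prescribe $g_j=\delta y/(2m)$ for $j<m$ and $g_m=2\delta y$. These values are attained by setting successively
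$$v_j=\big((v_{a(j)}+g_j)(v_{b(j)}+g_j)\big)^{1/2}.$$
Then $v_j\ge y^{\gamma_j}$ and $R\le\sqrt6\,\delta y$. Using $\gamma'<1$ and (12), we see that $v\in\Omega$. Also $v\to0$ as $y\to0$.

Now let $v\in\Omega$ and $t=t_k$, and mark quantities at $v+td$ with a plus sign. By Proposition 4.2, all $v_i^+$ and $g_j^+$ are positive, and $y^+<y$. We verify the other conditions in four steps.

*Step 1: both of the last two constraints remain violated.* Proposition 4.2 and Lemma 5.1 give
$$g_m^+>(1-t)g_m+tc_*R,\qquad\delta y^+=(1-t)\delta y+t(1-\alpha_0)\delta y.\tag{18}$$
We claim that $c_*R\ge(1-\alpha_0)\delta y$. This is clear if $c_*R\ge\delta y$. Otherwise (12) yields
$$1-\alpha_0\le C\Gamma\le C\epsilon_0c_*^{-2}\le c_*,$$
and the claim follows from $R\ge\delta y$. Hence $g_m^+>\delta y^+$.

It follows that $\|\Phi(v^+)\|=\Lambda R^+$. Every accepted step decreases the residual, so $R^+\le R$. Then (18) also gives $g_m^+>c_*R\ge c_*R^+$.

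*Step 2: the step is short.* We have $g_j^+\ge(1-t)g_j+E_j(t)$ and $y^+\ge(1-t)y$. Thus
$$R^2\ge(R^+)^2\ge(1-t)^2R^2+2(1-t)g_mE_m(t)+E_m(t)^2.\tag{19}$$
In particular $E_m(t)\le R$, so $t^2\le CR/y^{\gamma'}=o(1)$. Hence $t\le1/2$, and the accepted step satisfies (7). Now (19) gives $g_mE_m(t)\le2tR^2$. Since $g_m>c_*R$, we conclude that
$$t\le CR/y^{\gamma'}=o(y^\chi).\tag{20}$$

*Step 3: the bound on $\Gamma$ is preserved.* By (7) and Lemma 5.1, $R^+\le(1-\sigma t/3)R$. Since $r\le1$, we also have $(y^+)^r\ge(1-t\alpha_0)y^r$. If $\Gamma\ge\bar\Gamma/2$, then $\alpha_0\le\sigma/3$, and hence $\Gamma^+\le\Gamma$. If $\Gamma<\bar\Gamma/2$, then $\Gamma^+\le(1-t)^{-2}\Gamma<\bar\Gamma$ by (20).

*Step 4: the relative violations remain small.* Fix $j$, and put $b=b(j)$ and $\theta=g_j/v_b$. Proposition 4.2(a,b) gives $\ell_j\le\frac\delta2(1-\alpha_b)v_b$. Since $v_b^+=(1-t\alpha_b)v_b$, Proposition 4.2(c) implies
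$$\theta^+-\frac\delta2\le\frac{1-t}{1-t\alpha_b}\Big(\theta-\frac\delta2\Big)+Ct^2<\frac\delta2-y^\chi+Ct^2.$$
On the other hand, (20) gives $y^\chi-(y^+)^\chi\ge\chi\alpha_0ty^\chi\ge Ct^2$. Hence $\theta^+<\delta-(y^+)^\chi$, and $v^+\in\Omega$. ■

From here on, constants may also depend on $\delta$ and on the starting point.

**Theorem 5.3** *Fix the parameters of Algorithm 2.2 and a chain admissible for $\varrho$. For every sufficiently small $\delta>0$, problem (10) is strictly feasible and has a non-empty open set of starting points, with a solution in its closure, from which the following hold under either rule.*

(a) *The sequence $\{\zeta^k\}$ is infinite and converges to a solution $\zeta^*$ near which (4) holds.*

(b) *The full step is never accepted, $t_k\to0$, and $\|\zeta^{k+1}-\zeta^*\|/\|\zeta^k-\zeta^*\|\to1$.*

(c) *For all $k\ge1$,*
$$\operatorname{dist}(\zeta^k,S)\asymp\|\Phi(\zeta^k)\|\ge ck^{-1/(r-\gamma')},\qquad\|\zeta^k-\zeta^*\|\ge ck^{-\gamma/(r-\gamma')}.$$

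*Proof* Start with $v\in\Omega$ and with arbitrary values of the unused coordinates. By Proposition 5.2, all iterates stay in $\Omega$, where $\Delta_k>0$. Since $\delta y\le R\le Cy^r$ there,
$$cy_k^{1-\gamma'}\le t_k\le Cy_k^{r-\gamma'},\qquad(1-t_k)y_k\le y_{k+1}\le(1-ct_k)y_k.$$
The lower bound on $t_k$ excludes a positive limit of $\{y_k\}$. Thus $y_k\to0$, $v^k\to0$ and $t_k\to0$. With Lemma 2.1(b), this proves (a). Part (b) follows from $t_k\le1/2$ and $(1-t_k)v_i^k\le v_i^{k+1}\le v_i^k$.

For (c), put $s=r-\gamma'\in(0,1)$. Then
$$y_{k+1}^{-s}-y_k^{-s}\le2t_ky_k^{-s}\le C,$$
so $y_k\ge ck^{-1/s}$. It remains to use $\|\Phi(\zeta^k)\|\ge\Lambda\delta y_k$, $\|v^k\|\ge y_k^\gamma$ and Lemma 2.1. ■

**Corollary 5.4** *Fix the parameters of Algorithm 2.2 and either rule. In each of the following cases there are a strictly feasible problem (2) and a non-empty open set of starting points from which the iterates converge to a solution $\zeta^*$ and obey the stated bound.*

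(a) *For any $\varrho\in[1,2]$ and any given $\varepsilon>0$, the bounds (5) hold.*

(b) *For $\varrho=2$ and any given $m\ge2$, with $\mathcal K=(\mathcal K^3)^{m+1}$, we have $\|\zeta^k-\zeta^*\|\ge ck^{-1/(2^m-3)}$.*

(c) *For $\varrho=1$, with $\mathcal K=(\mathcal K^3)^4$, we have $\|\zeta^k-\zeta^*\|\ge ck^{-2}$.*

*Proof* Apply Theorem 5.3 to the chains of Lemma 3.2, to the halving chain, and to $(1/2,3/4,5/8)$, respectively. ■

Under rule (A), these examples satisfy all hypotheses of [12, Theorem 5.6], so that theorem fails for every $\varrho\in[1,2]$. Along our sequences,
$$\|d^k\|\ge cy_k^\gamma,\qquad\operatorname{dist}(\zeta^k,S)\le Cy_k^r,\qquad r>\gamma.$$
Hence the estimate $\|d^k\|=O(\operatorname{dist}(\zeta^k,S))$ in [12, Lemma 5.5] already fails. It is derived from inequality (43) of that paper, which applies strong semi-smoothness at the nearest solution with a constant independent of that solution. Strong semi-smoothness does not provide this uniformity. Our limit points are not strictly complementary, so [12, Theorem 5.3] is unaffected.

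## 6. Upper bounds on the rate of convergence

We now consider an arbitrary solvable problem (2), with cones of any dimensions. Let $\xi(\zeta)\in\mathbb R^{2J}$ list the violations $\max\{0,-\lambda_i(F_j(\zeta))\}$. The next lemma says that a violation can decrease only as fast as $\|Hd\|$ permits. It also says that a large error in the linear model of $\Psi$ requires a large change in the violations.

**Lemma 6.1** *There is a constant $C$ such that, for all $\zeta,d\in\mathbb R^n$ and $H\in\partial_B\Phi(\zeta)$,*

(a) *$\xi_l(\zeta+d)\ge\xi_l(\zeta)-C\|Hd\|$ for all $l$;*

(b) $\Psi(\zeta+d)-\Psi(\zeta)-\nabla\Psi(\zeta)^{\rm T}d\le C\big(\|\xi(\zeta+d)-\xi(\zeta)\|^2+\|Hd\|\,\|d\|\big)$.

*Proof* After rescaling $F$, we may assume $\Phi=F_-$. Put $\epsilon=\|Hd\|$, and note that $\epsilon\le C\|d\|$. Consider one block, with values $x$ at $\zeta$ and $x+h$ at $\zeta+d$. Denote its violations at these points by $\xi_1,\xi_2$ and $\xi_1^+,\xi_2^+$, and put $V=\sum_i|\xi_i^+-\xi_i|$. The block contributes $\frac14(\xi_1^2+\xi_2^2)$ to $\Psi(\zeta)$. Let $B$ be its contribution to the left-hand side of (b).

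If $\lambda_1(x)\ge0$, then $\xi_1=\xi_2=0$ and $B\le V^2/4$. If $\lambda_2(x)<0$, then the block of $Hd$ is $-h$, so $\|h\|\le\epsilon$ and $B\le\epsilon^2/2$. Both assertions follow for such blocks.

Suppose now that $\lambda_1(x)<0\le\lambda_2(x)$. Then $x_2\ne0$, and we write $h_2=h_\parallel x_2/\|x_2\|+h_\perp$ with $h_\perp\perp x_2$. Near $\zeta$, the block of $\Phi$ is $\xi_1u^{(1)}+\xi_2u^{(2)}$. Here $\xi_1,u^{(1)},u^{(2)}$ are smooth, while $\xi_2$ is Lipschitz and vanishes at $\zeta$. Taking limits of derivatives, we find that the block of $Hd$ is
$$\xi_1'u^{(1)}-\frac{\xi_1}{2\|x_2\|}(0,h_\perp)+\theta u^{(2)},\qquad\xi_1'=h_\parallel-h_1,$$
for some scalar $\theta$. The three terms are orthogonal, so
$$|\xi_1'|\le\sqrt2\,\epsilon,\qquad\xi_1\|h_\perp\|\le2\epsilon\|x_2\|.\tag{21}$$

Put $z=\|x_2\|+h_\parallel$ and $E=(z^2+\|h_\perp\|^2)^{1/2}-z\ge0$. Then
$$\xi_1^+=\max\{0,\xi_1+\xi_1'+E\}.$$
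With (21) and $\xi_2=0$, this proves (a). It also gives $E\le V+\sqrt2\,\epsilon$ and
$$4B\le2\xi_1E+(\xi_1'+E)^2+(\xi_2^+)^2\le2\xi_1E+C(V^2+\epsilon^2).$$

It remains to bound $\xi_1E$. If $z\ge\|x_2\|/2$, then $E\le\|h_\perp\|^2/\|x_2\|$. If $0\le z<\|x_2\|/2$, then $E\le\|h_\perp\|$ and $\|x_2\|\le2\|h\|$. In both cases (21) yields $\xi_1E\le4\epsilon\|h\|$. If $z<0$, then
$$\xi_1^++\xi_2^+\ge-2(x_1+h_1)=2(\xi_1+\xi_1'-z)\ge2\xi_1-C\epsilon.$$
Hence $\xi_1\le V+C\epsilon$, and $\xi_1E\le C(V^2+\epsilon^2)$. Summing over the blocks proves (b). ■

**Theorem 6.2** *Let Algorithm 2.2 generate an infinite sequence for a solvable problem (2). Suppose that (4) holds at all iterates with a common $\kappa>0$. Then the following hold.*

(a) *Under either rule, $\|\Phi(\zeta^k)\|=O(k^{-1/\varrho})$.*

(b) *Under rule (G), $\|\Phi(\zeta^k)\|=O(k^{-2/\varrho})$.*

(c) *If $\varrho<2$, then $\zeta^k$ converges to a solution $\zeta^*$, and $\|\zeta^k-\zeta^*\|=O(\|\Phi(\zeta^k)\|^{1-\varrho/2})$. Under rule (G), this is $O(k^{-(2-\varrho)/\varrho})$.*

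*Proof* Write $N_k=\|\Phi(\zeta^k)\|$. Since $N_k\le N_0$, we have $\nu_k\asymp N_k^\varrho$. Convexity gives $\frac12N_k^2\le\|\nabla\Psi(\zeta^k)\|\operatorname{dist}(\zeta^k,S)$, so $\|\nabla\Psi(\zeta^k)\|\ge\kappa N_k/2$. The matrices $H_k^{\rm T}H_k+\nu_kI$ are bounded, and hence $\Delta_k\ge cN_k^2$. Moreover,
$$\|H_kd^k\|^2+\nu_k\|d^k\|^2=\Delta_k=-\Phi(\zeta^k)^{\rm T}H_kd^k\le N_k\|H_kd^k\|.$$
Together with the acceptance conditions in (S.2), these facts give
$$\|H_kd^k\|\le N_k,\qquad\|d^k\|\le N_k/\sqrt{\nu_k},\qquad N_{k+1}\le(1-ct_k)N_k.\tag{22}$$

We shall use the following fact twice. If positive numbers satisfy $P_{k+1}\le P_k-cP_k^{1+s}$ with $s>0$, then $P_{k+1}^{-s}-P_k^{-s}\ge cs$, and so $P_k=O(k^{-1/s})$.

(a) Let $B_k(t)=\Psi(\zeta^k+td^k)-\Psi(\zeta^k)+t\Delta_k$. Since $\nabla\Psi$ is Lipschitz, $B_k(t)\le Ct^2N_k^2/\nu_k$. If $t_k<1$, then rule (A) gives $B_k(t_k/\beta)>(1-\sigma)\Delta_kt_k/\beta$, and rule (G) gives $B_k(t_k)\ge\sigma t_k\Delta_k$. In both cases
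$$t_k\ge c\nu_k.\tag{23}$$
This also holds if $t_k=1$, since $\nu_k\le p_1$. Hence $N_{k+1}\le N_k-cN_k^{1+\varrho}$, which proves (a).

(b) Put $V_k=\sum_l|\xi_l(\zeta^{k+1})-\xi_l(\zeta^k)|$. If $t_k<1$, then (8), Lemma 6.1(b) and (22) give
$$ct_kN_k^2\le B_k(t_k)\le C\big(V_k^2+t_k^2N_k^2/\sqrt{\nu_k}\big).$$
Therefore $t_k\ge c\sqrt{\nu_k}$ or $V_k\ge c\sqrt{t_k}\,N_k$. By (23), either alternative implies
$$t_kN_k+V_k\ge c\sqrt{\nu_k}\,N_k\ge cN_k^{1+\varrho/2}.\tag{24}$$
This inequality also holds if $t_k=1$.

Let $W_k=\sum_l\xi_l(\zeta^k)$, so that $0\le W_k\le CN_k$. By Lemma 6.1(a),
$$V_k\le W_{k+1}-W_k+Ct_kN_k.$$
For a sufficiently large constant $M$, the numbers $P_k=MN_k-W_k$ satisfy $P_k\asymp N_k$. By (22) and (24), they also satisfy
$$P_k-P_{k+1}\ge t_kN_k+V_k\ge cP_k^{1+\varrho/2}.$$
This proves (b).

(c) By (22) and the concavity of $t\mapsto t^{1-\varrho/2}$,
$$\|\zeta^{k+1}-\zeta^k\|\le C(N_k-N_{k+1})N_k^{-\varrho/2}\le C\big(N_k^{1-\varrho/2}-N_{k+1}^{1-\varrho/2}\big).$$
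Summation gives the result. ■

The hypothesis of Theorem 6.2 holds whenever the iterates converge to a solution near which (4) is valid. In particular, it holds in Corollary 5.4. For rule (G), the exponents in (5) are therefore the best possible.

If (3) is replaced by a fixed positive parameter, then (22) and (23) remain valid under the same hypothesis and give linear convergence of the residual. The slow convergence thus comes from letting the regularization vanish, a choice intended to accelerate the method.

## 7. Conclusion

A Lipschitzian error bound does not ensure linear convergence of the least-square semi-smooth LM method for the SOCCP, even with affine data, strict feasibility and a convex merit function. On linear feasibility problems with an error bound, the worst-case exponent of the residual is exactly $2/\varrho$ for the Goldstein rule. For backtracking we have located it between $1/\varrho$ and $2/\varrho$, and its exact value remains open. Our examples have $G\equiv0$ and depend on the parameters of the method. We have not treated the special case $G(\zeta)\equiv\zeta$, nor the non-monotone line search used in the experiments of [12].
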